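\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ha}{\widehat{\alpha}_n}
\newcommand{\hb}{\widehat{\beta}_n}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}

\title{Expand or rescale? Short proofs for a class of goodness-of-fit tests
for the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

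\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two results behind the Cauchy tests of Ebner, Eid
and Klar: the characterization of the Cauchy law and the Gaussian limit of the
test process under the null hypothesis. The test process is the image of an
empirical characteristic function under one fixed linear operator. Estimating
the parameters merely rescales that function and multiplies it by a phase, so
no function of the observations has to be expanded. The characterization is
obtained for arbitrary random variables, and the limit theorem under a moment
condition on the weight which is shown to be optimal.
\end{abstract}

\section{Introduction}
This note is about the theory of a test of whether a sample comes from a Cauchy
distribution C$(\alpha,\beta)$ with unknown location $\alpha\in\R$ and scale
$\beta>0$. The standard law C$(0,1)$ has density $f(x)=1/(\pi(1+x^2))$ and
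characteristic function $e^{-|t|}$. It has no mean, which obstructs the usual
treatment of estimated parameters by Taylor expansion.

G\"urtler and Henze \cite{GH} compare the empirical characteristic function of
the standardized sample with $e^{-|t|}$, and Matsui and Takemura
\cite{MT05,MT08} treat further estimators and stable laws. Their asymptotic
theory goes through weak convergence in the space of continuous functions on
$\R$ and builds on Cs\"org\H{o} \cite{C83}. Ebner, Eid and Klar \cite{EEK} base
their tests on an identity of Stein type. They derive the limit null
distribution by expanding each summand in the parameters and applying the law of
large numbers in a Hilbert space to the derivatives. For general results on
Stein discrepancies with estimated parameters, see \cite{BRB}.

We reprove Theorems 1.1 and 2.1 of \cite{EEK}, using none of the results of
these papers. All numbering and comments refer to the arXiv version of
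\cite{EEK}; we have not compared the proofs in the journal version. The first
theorem is stated there for random variables with an absolutely continuous
density. The following proof needs no density.

\begin{theorem}\label{thm:char}
Put $\rho(x)=2x/(1+x^2)$. A real random variable $X$ has the law
$\mathrm{C}(0,1)$ exactly when
\begin{equation}\label{eq:char}
\E\big[(it-\rho(X))e^{itX}\big]=0\quad\text{for every }t\in\R.
\end{equation}
\end{theorem}

\begin{proof}
Under C$(0,1)$ the expectation is $\int(e^{itx}f(x))'\dd x=0$. Conversely, let
$\varphi(t)=\E e^{itX}$ and $u(t)=\E[e^{itX}/(1+X^2)]$. By dominated convergence
$u''=u-\varphi$, and \eqref{eq:char} reads $t\varphi=-2u'$. Differentiating for
$t\ne0$ gives, in turn,
\[
t\varphi'=\varphi-2u,\qquad t\varphi''=-2u'=t\varphi,
\]
each equation supplying the smoothness needed for the next. So
$\varphi''=\varphi$ on both half-lines. As $\varphi$ is bounded and continuous
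with $\varphi(0)=1$, it equals $e^{-|t|}$.
\end{proof}

\begin{remark}
Turning a Stein identity into a differential equation for $\varphi$ is a
standard device, see \cite{AGG}. The factor $1/(1+X^2)$ makes up for missing
moments, much as the passage from $\nu$ to $\nu+2$ degrees of freedom does in
Gaunt's treatment of Student's law \cite{G}.
\end{remark}

\subsection{The test process as a linear image}
Let $X_1,X_2,\ldots$ be i.i.d., let $\ha$ and $\hb>0$ be affine equivariant
estimators of location and scale, and put $Y_{n,j}=(X_j-\ha)/\hb$. With
$\mathcal{R}z=\re z+\im z$, define
\[
H(t,x)=(t+i\rho(x))e^{itx},\qquad
h(t,x)=\mathcal{R}H(t,x)=(t+\rho(x))\cos tx+(t-\rho(x))\sin tx.
\]
For an even weight $\omega\ge0$, the process and the statistic of \cite{EEK} are
\begin{equation}\label{eq:stat}
Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^nh(t,Y_{n,j}),\qquad
T_n=n\int\Big|\frac1n\sum_{j=1}^nH(t,Y_{n,j})\Big|^2\omega(t)\dd t
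=\int Z_n^2(t)\,\omega(t)\dd t.
\end{equation}
The two integrals agree because $H(-t,x)=-\overline{H(t,x)}$. Integrals without
limits are over $\R$.

Our argument rests on the operator
\[
Lg(t)=tg(t)+\int\sgn(s-t)\,e^{-|s-t|}g(s)\dd s,
\]
acting on bounded continuous functions. Since
$2\int_0^\infty e^{-s}\sin(sx)\dd s=\rho(x)$, it maps $t\mapsto e^{itx}$ to
$H(\cdot,x)$. Integrating against $f(x)\dd x$ and using \eqref{eq:char}, we see
that it maps $e^{-|t|}$ to $0$. Hence
\begin{equation}\label{eq:image}
Z_n=\mathcal{R}L\widehat G_n,\qquad\text{where}\quad
\widehat G_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big(e^{itY_{n,j}}-e^{-|t|}\big).
\end{equation}
If $G_n$ denotes the same sum with $X_j$ in place of $Y_{n,j}$, then
\begin{equation}\label{eq:rescale}
\widehat G_n(t)=e^{-it\ha/\hb}\,G_n(t/\hb)
+\sqrt n\Big(e^{-(|t|+it\ha)/\hb}-e^{-|t|}\Big).
\end{equation}
This change of scale is the one used in \cite{GH,MT08}. Identity
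\eqref{eq:image} makes it available for $Z_n$, although the residuals also enter
$Z_n$ through $\rho$.

Section \ref{sec:null} states the limit theorem and the one lemma it needs.
Section \ref{sec:sharp}, which is not part of the proof, shows that the moment
condition on the weight cannot be weakened. Section \ref{sec:out} lists open
points, and the remaining proofs are in the appendix.

\section{The limit law under the null hypothesis}\label{sec:null}
By invariance we take the $X_j$ to be C$(0,1)$. Write
$\|g\|_w^2=\int|g|^2w\dd t$ for a weight $w$, and let $\HH$ be the real Hilbert
space with norm $\|\cdot\|_\omega$. As in \cite{EEK}, the estimators are assumed
to satisfy
\begin{equation}\label{eq:lin}
\sqrt n\,\big(\ha,\hb-1\big)
=\frac1{\sqrt n}\sum_{j=1}^n\big(\psi_1(X_j),\psi_2(X_j)\big)+o_\PP(1)
\end{equation}
with $\psi_1(X_1)$ and $\psi_2(X_1)$ centred and square integrable. Of the
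weight we ask that
\begin{equation}\label{eq:weight}
\int(1+t^2)\log(2+|t|)\,\omega(t)\dd t<\infty.
\end{equation}
Finally, put
\[
a(t)=\tfrac12(t^2+|t|+1)e^{-|t|},\qquad b(t)=\tfrac12t(|t|+1)e^{-|t|},\qquad
m_k(t)=\E[h(t,X_1)\psi_k(X_1)].
\]

\begin{theorem}\label{thm:null}
Under \eqref{eq:lin} and \eqref{eq:weight}, $Z_n\cd\mathcal{Z}$ in $\HH$, where
$\mathcal{Z}$ is centred Gaussian with covariance kernel
\begin{align*}
K(s,t)={}&\tfrac12\big(s^2+t^2+|s-t|+1\big)e^{-|s-t|}\\
&-a(t)m_1(s)+b(t)m_2(s)-a(s)m_1(t)+b(s)m_2(t)\\
&+a(s)a(t)\,\E\psi_1^2(X_1)+b(s)b(t)\,\E\psi_2^2(X_1)\\
&-\big(a(s)b(t)+a(t)b(s)\big)\,\E[\psi_1(X_1)\psi_2(X_1)].
\end{align*}
\end{theorem}

The theorem is proved in Appendix \ref{app:null}. Continuity of the norm gives
the limit of the statistic.

\begin{corollary}
Under the same assumptions, $T_n\cd\|\mathcal{Z}\|_\omega^2$.
\end{corollary}

\begin{remark}
Theorem \ref{thm:null} compares with Theorem 2.1 of \cite{EEK} as follows.
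\begin{enumerate}
\item \textbf{The weight.} Only $\int\omega<\infty$ is required there, and in
that generality the assertion is false, see Section \ref{sec:sharp}. The proof
there treats $\partial_xh(\cdot,X_j)$ as an element of $\HH$, which requires
$\int t^4\omega\dd t<\infty$. Condition \eqref{eq:weight} is weaker than this.
\item \textbf{The kernel.} The first three lines are the kernel of \cite{EEK}.
The last line vanishes if $\psi_1(X_1)$ and $\psi_2(X_1)$ are uncorrelated, as
is assumed in the proof there.
\item \textbf{The method.} That proof applies the law of large numbers to
$X_j\,\partial_xh(t,X_j)$. Up to a term bounded in $X_j$, this equals
$t^2X_j(\cos tX_j-\sin tX_j)$, which is not integrable for $t\neq0$. These
derivatives do not occur in our argument.
\end{enumerate}
\end{remark}

The Cauchy--Schwarz inequality gives
$|Lg(t)|^2\le2t^2|g(t)|^2+4\int e^{-|s-t|}|g(s)|^2\dd s$. Therefore
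\begin{equation}\label{eq:bounded}
\|Lg\|_\omega\le\|g\|_v,\qquad\text{where}\quad
v(s)=2s^2\omega(s)+4\int e^{-|s-t|}\omega(t)\dd t.
\end{equation}
From \eqref{eq:weight} and $\log(2+|s|)\le\log(2+|t|)+|s-t|$ we get
$\int\log(2+|s|)v(s)\dd s<\infty$. The following lemma, proved in Appendix
\ref{app:lemma}, says that the rescaling of $G_n$ in \eqref{eq:rescale} is
negligible.

\begin{lemma}\label{lem}
Let $R_n(t)=e^{-it\ha/\hb}G_n(t/\hb)-G_n(t)$. Under \eqref{eq:lin} and
\eqref{eq:weight}, $\|R_n\|_v\cp0$.
\end{lemma}

\begin{remark}\label{rem:mono}
Suppose that $\omega$ is nonincreasing on $(0,\infty)$, as are the exponential
weights used for the tests in \cite{EEK}. Then the lemma is just Slutsky's
theorem, and $\int(1+t^2)\omega\dd t<\infty$ suffices for it and for Theorem
\ref{thm:null}. To see this, put
\[
w(s)=\frac1{1+s^2}+\int_0^\infty\frac{t^3\omega(t)}{t^2+s^2}\dd t.
\]
This function is integrable. Its second term is at least $s^2\omega(s)/8$, and
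$e^{-|s-t|}\le\mathrm{const}\cdot(1+t^2)/(1+s^2)$, so
$v\le\mathrm{const}\cdot w$. Since $w(\beta s)\le\max(1,\beta^{-2})w(s)$, the
operators $g\mapsto e^{-it\alpha/\beta}g(t/\beta)$ on $L^2(w)$ are bounded,
locally uniformly in $(\alpha,\beta)$. By density of the continuous functions
with compact support, the image depends continuously on $(\alpha,\beta,g)$. Now
$G_n$ converges in distribution in $L^2(w)$ by the central limit theorem, and
$(\ha,\hb)\cp(0,1)$. Hence $\|R_n\|_w\cp0$.
\end{remark}

\section{Optimality of the condition on the weight}\label{sec:sharp}
Since $K(t,t)/t^2\to1$ as $|t|\to\infty$, a Gaussian element of $\HH$ with
kernel $K$ can exist only if $\int t^2\omega\dd t<\infty$. For monotone
integrable weights, Remark \ref{rem:mono} thus covers every case in which the
assertion makes sense. For general weights a second moment is not enough, and
the logarithm in \eqref{eq:weight} cannot be replaced by a function of smaller
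order.

\begin{theorem}\label{thm:sharp}
Let $\lambda:[0,\infty)\to[1,\infty)$ be continuous with $\lambda(t)=o(\log t)$
as $t\to\infty$. There are an even weight with
$\int(1+t^2)\lambda(|t|)\omega(t)\dd t<\infty$ and equivariant estimators
satisfying \eqref{eq:lin} such that, under the null hypothesis, $T_n\cp\infty$
along a subsequence.
\end{theorem}

The construction is given in Appendix \ref{app:sharp}.

\section{Outlook}\label{sec:out}
The scale estimator in Theorem \ref{thm:sharp} is artificial. We do not know
whether a second moment of $\omega$ always suffices for a natural choice such as
maximum likelihood. We have also not treated the fixed alternatives of
\cite[Section 3]{EEK}. Identities like \eqref{eq:image} and \eqref{eq:rescale}
hold for any law, but the last term of \eqref{eq:rescale} then depends on the
smoothness of its characteristic function.

\begin{thebibliography}{99}
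\bibitem{AGG} E.~Azmoodeh, D.~Gasbarra and R.~E. Gaunt. An asymptotic approach
to proving sufficiency of Stein characterisations. arXiv:2109.08579.
\bibitem{BJ} H.~Bohr and B.~Jessen. One more proof of Kronecker's theorem.
\emph{J. London Math. Soc.}, 7:274--275, 1932.
\bibitem{B} D.~Bosq. \emph{Linear Processes in Function Spaces}. Springer, New
York, 2000.
\bibitem{BRB} F.~Br\"uck, V.~Reimoser and F.~Baier. Composite goodness-of-fit
test with the Kernel Stein Discrepancy and a bootstrap for degenerate
U-statistics with estimated parameters. arXiv:2510.22792.
\bibitem{C83} S.~Cs\"org\H{o}. Kernel-transformed empirical processes.
\emph{J. Multivariate Anal.}, 13:517--533, 1983.
\bibitem{CT} S.~Cs\"org\H{o} and V.~Totik. On how long interval is the empirical
characteristic function uniformly consistent? \emph{Acta Sci. Math. (Szeged)},
45:141--149, 1983.
\bibitem{EEK} B.~Ebner, L.~Eid and B.~Klar. Cauchy or not Cauchy? New
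goodness-of-fit tests for the Cauchy distribution. arXiv:2106.13073, June 2021.
Revised version in \emph{Statistical Papers}, doi:10.1007/s00362-022-01382-0.
\bibitem{G} R.~E. Gaunt. A simple proof of the characteristic function of
Student's $t$-distribution. arXiv:1912.01245.
\bibitem{GH} N.~G\"urtler and N.~Henze. Goodness-of-fit tests for the Cauchy
distribution based on the empirical characteristic function. \emph{Ann. Inst.
Statist. Math.}, 52:267--286, 2000.
\bibitem{H} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{MT05} M.~Matsui and A.~Takemura. Empirical characteristic function
approach to goodness-of-fit tests for the Cauchy distribution with parameters
estimated by MLE or EISE. \emph{Ann. Inst. Statist. Math.}, 57:183--199, 2005.
\bibitem{MT08} M.~Matsui and A.~Takemura. Goodness-of-fit tests for symmetric
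stable distributions -- empirical characteristic function approach.
arXiv:math/0602346.
\end{thebibliography}

\appendix
\section{Proofs}
We use the central limit theorem in a separable Hilbert space
\cite[Theorem 2.7]{B}: if $W_1,W_2,\ldots$ are i.i.d.\ and centred with
$\E\|W_1\|^2<\infty$, then $n^{-1/2}\sum_{j\le n}W_j$ converges in distribution
to the centred Gaussian element with the covariance of $W_1$. For weights with
$\int t^4\omega\dd t=\infty$ we also use Hoeffding's inequality
\cite[Theorem 2]{H}: independent $V_j\in[-2,2]$ satisfy
$\PP(|n^{-1/2}\sum_{j\le n}(V_j-\E V_j)|>x)\le2e^{-x^2/8}$ for $x>0$.

\subsection{Proof of Theorem \ref{thm:null}}\label{app:null}
The second derivatives of $(\alpha,\beta)\mapsto e^{-(|t|+it\alpha)/\beta}$ are
bounded near $(0,1)$, uniformly in $t$, and $v$ is integrable. So
\eqref{eq:rescale} and Lemma \ref{lem} give, in the norm $\|\cdot\|_v$,
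\[
\widehat G_n(t)=G_n(t)-ite^{-|t|}\sqrt n\,\ha+|t|e^{-|t|}\sqrt n\,(\hb-1)
+o_\PP(1).
\]
The operator $L$ maps $te^{-t}\mathbf 1_{\{t>0\}}$ to
$\frac14e^{-|t|}+\frac12t(t+1)e^{-t}\mathbf 1_{\{t>0\}}$, and it anticommutes
with the reflection $t\mapsto-t$. It therefore maps $te^{-|t|}$ to $a$ and
$|t|e^{-|t|}$ to $b$. Apply $\mathcal{R}L$ to the last display. By
\eqref{eq:image}, \eqref{eq:lin} and \eqref{eq:bounded} we obtain, in $\HH$,
\[
Z_n=\frac1{\sqrt n}\sum_{j=1}^nW_j+o_\PP(1),\qquad
W_j=h(\cdot,X_j)-a\,\psi_1(X_j)+b\,\psi_2(X_j).
\]
The $W_j$ are i.i.d., centred by \eqref{eq:char}, and square integrable since
$h^2\le2(1+t^2)$. The central limit theorem gives the convergence, with kernel
$\E[W_1(s)W_1(t)]$.

Multiplying out, we get $K$ once $\E[h(s,X_1)h(t,X_1)]$ is identified with its
first line. By \eqref{eq:char}, $\E[\rho(X_1)e^{itX_1}]=ite^{-|t|}$, and applying
$L$ gives $\E[\rho(X_1)H(t,X_1)]=ia(t)$. As $\re H$ is even and $\im H$ is odd
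in $x$,
\begin{align*}
\E[h(s,X_1)h(t,X_1)]&=\E\big[H(s,X_1)\overline{H(t,X_1)}\big]
=\E\big[st\,e^{i(s-t)X_1}-i\rho(X_1)H(s-t,X_1)\big]\\
&=st\,e^{-|s-t|}+a(s-t),
\end{align*}
which is the first line of $K$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}
We round $t/\hb$ to a grid, a familiar step for empirical characteristic
functions (compare \cite{CT}). By \eqref{eq:lin} it suffices to work, for each
fixed $c\ge1$, on the event $|\ha/\hb|+|1/\hb-1|\le c/\sqrt n$. Put
$\delta=c|t|/\sqrt n$ and $\eta=n^{-2/3}$. On that event $t/\hb$ lies within
$\eta$ of a point $t+k\eta$ with $k\in\mathbb{Z}$ and $|k|\le\delta/\eta$. Since
$|e^{ix}-1|\le\min(2,|x|)$,
\[
|R_n(t)|\le\min(2,\delta)\,|G_n(t)|+D_n+M_n(t),
\]
where
\[
D_n=\sqrt n\,\eta+\frac1{\sqrt n}\sum_{j=1}^n\min(2,\eta|X_j|),\qquad
M_n(t)=\max_{|k|\le\delta/\eta}|G_n(t+k\eta)-G_n(t)|.
\]
The expected squared $v$-norm of the first term tends to $0$ by dominated
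convergence, because $\E|G_n(t)|^2\le1$. The second term does not depend on $t$,
and $\E D_n=O(n^{-1/6}\log n)$. For the third we have
$\E|G_n(s)-G_n(t)|^2\le\E|e^{isX_1}-e^{itX_1}|^2\le2|s-t|$. Summing over the at
most $2\delta/\eta=2c|t|n^{1/6}$ indices $k\ne0$ gives
\begin{equation}\label{eq:max}
\E M_n^2(t)\le4\delta^2/\eta=4c^2t^2n^{-1/3}\longrightarrow0.
\end{equation}
If $\int t^4\omega\dd t<\infty$, then $\int t^2v\dd t<\infty$, and the proof is
complete.

Otherwise we need a smaller majorant. For $t^2\le n^{1/3}$ the bound in
\eqref{eq:max} is at most $4c^2$. For $t^2>n^{1/3}$ there are at most $2ct^2$
indices $k\neq0$. Hoeffding's inequality for the real and imaginary parts then
gives $\PP(M_n^2(t)>x)\le8ct^2e^{-x/16}$, and hence
$\E M_n^2(t)\le16\log(8ct^2)+16$. Thus
$\E M_n^2(t)\le\mathrm{const}\cdot\log(2+|t|)$ for all $n$ and $t$, and
$\E\|M_n\|_v^2\to0$ by dominated convergence.\hfill$\square$

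\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Let $\varphi_n(s)=n^{-1}\sum_je^{isX_j}$. It is known that $\varphi_n$ is not
uniformly consistent on exponentially long intervals \cite{CT}. We locate its
large values by a product kernel, as in the proof of Kronecker's theorem in
\cite{BJ}.

For nonzero $\ell\in\{-2,\ldots,2\}^n$, the sum $\sum_j\ell_jX_j$ is Cauchy with
scale at least $1$. So with probability at least $1-(5/6)^n$, all these sums
have modulus at least $6^{-n}$. Put $Q(s)=\prod_j(1+\cos sX_j)$. Both $Q$ and
$Q\varphi_n$ are combinations of the functions $\exp(is\sum_j\ell_jX_j)$ with
nonnegative coefficients of sum $2^n$. The coefficients of $\ell=0$ are $1$ and
$1/2$, respectively. On the above event, the means of $Q$ and $Q\varphi_n$ over
any interval of length $13^n$ are therefore within $2(12/13)^n$ of $1$ and
$1/2$. Since $Q\ge0$, for large $n$ every such interval contains a point at
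which $|\varphi_n|\ge1/3$.

Start from any equivariant estimators satisfying \eqref{eq:lin}, for example the
median and half the interquartile range. Put $t_n=14^n$, and let $r_n$ be the
smallest maximizer on $[1,1+1/n]$ of
\[
r\mapsto\Big|\frac1n\sum_{j=1}^ne^{it_nrY_{n,j}}\Big|=|\varphi_n(t_nr/\hb)|.
\]
The argument of $\varphi_n$ covers an interval of length $14^n/(n\hb)$, so the
maximum is at least $1/3$ with probability tending to one. Replace $\hb$ by
$\hb/r_n$. This preserves \eqref{eq:lin}, and it preserves equivariance because
$r_n$ is a function of the residuals.

The new residuals are $r_nY_{n,j}$. As $|\rho|\le1$, the function
$U_n(t)=n^{-1}\sum_jH(t,r_nY_{n,j})$ satisfies $|U_n(t_n)|\ge t_n/3-1>t_n/4$
with probability tending to one. Since $U_n$ is continuous, there are nonrandom
$\varepsilon_n\in(0,1)$ such that, still with probability tending to one,
$|U_n|\ge t_n/4$ on all of $I_n=[t_n,t_n+\varepsilon_n]$.

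We have $\sup_{I_n}\lambda=o(n)$, so we can choose $n_1<n_2<\cdots$ with
$\sup_{I_{n_k}}\lambda\le2^{-k}n_k$. Let
$\omega=k/(n_kt_{n_k}^2\varepsilon_{n_k})$ on $\pm I_{n_k}$ and $\omega=0$
elsewhere; one may add $e^{-|t|}$ if a positive weight is wanted. Then
\[
\int(1+t^2)\lambda(|t|)\omega(t)\dd t\le4\sum_kk2^{-k}<\infty,
\]
whereas by \eqref{eq:stat}, $T_{n_k}\ge k/16$ with probability tending to
one.\hfill$\square$

\end{document}
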